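# Delays Accelerate Fixed-Period Gradient Descent-Ascent: Upper and Lower Bounds for Bounded Step-Size Schedules under Two-Sided PŁ Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far step-size schedules can improve delayed two-time-scale gradient descent-ascent on smooth problems that satisfy the two-sided Polyak-Łojasiewicz conditions with condition number $\kappa$. Our schedules are predetermined and bounded, have nonnegative ascent steps, and keep the descent variable slower on average. Without delay, every such schedule of fixed period needs $\Omega(\kappa^3)$ iterations to halve the error. With a fixed delay $\tau\ge1$, a schedule of period $(\tau+1)^2$ with some negative descent steps needs only $O(\kappa^{2+1/(2\tau+1)}\log\kappa)$. In continuous time, the same idea improves the bound $O(\tau\kappa^8)$ of Do and Doan to $O(\tau\kappa^2\log^4\kappa)$. These rates require negative steps: over all nonnegative schedules in our class, periodic or not, the optimal exponent of $\kappa$ is $2+\log_{1+\sqrt2}2\approx2.786$ for every delay.**

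***Index Terms*—Gradient descent-ascent methods, delays, lower bounds, min-max optimization.**

## I. Introduction

We study the problem

$$\min_x\max_y f(x,y),\tag{1}$$

where $f$ is $L$-smooth and satisfies a Polyak-Łojasiewicz (PŁ) inequality with constant $\mu$ in each variable. Let $\kappa=L/\mu$. Do and Doan [1] proved that gradient descent-ascent with delay $\tau$ and suitable constant step sizes converges with an exponent of order $1/(\tau\kappa^8)$. In both their bound and their experiments, a longer delay slows convergence.

Our question is how far this result can be improved by changing only the step sizes. The answer depends on a second effect of the delay. A stale gradient remains available after a step has been taken, so a negative step can cancel that step exactly. The delay thus provides memory that the undelayed method lacks.

**Main contributions.** Let $\nu=\log_{1+\sqrt2}2$. For the bounded two-time-scale schedules of Assumption II.2, we bound the worst-case time needed to halve the Lyapunov function of [1].

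1. With negative descent steps, this time is $O(\kappa^{2+1/(2\tau+1)}\log\kappa)$ for a fixed discrete delay $\tau\ge1$, and $O(\tau\kappa^2\log^4\kappa)$ in continuous time (Theorem III.2).
2. Without delay, it is $\Omega(\kappa^3)$ for every schedule of fixed period, whatever the signs of the descent steps (Theorem III.3). For period four, one step of delay therefore gives a polynomial speedup.
3. Over all nonnegative schedules, the optimal exponent of $\kappa$ is exactly $2+\nu$, for every delay (Theorems III.5 and III.10). The lower bound holds even for functions convex in $x$.

We do not prove that the exponents in item 1 are optimal, and item 2 does not cover periods that grow with $\kappa$.

### A. Related works

**Min-max optimization.** Under two-sided PŁ conditions, alternating descent-ascent has complexity $O(\kappa^3\log(1/\epsilon))$ [2]. With auxiliary variables and nested loops, the dependence improves to $\kappa^2$ up to logarithms [3]. Theorem III.2 reaches this dependence with the unmodified delayed dynamics, using proximal smoothing as in [3], [4]. Mourrat [5] constructed a periodic orbit under two-sided PŁ conditions. Under a one-sided condition, Ha [6] showed that a fixed step-size ratio must be of order $\kappa^2$ when the steps are nonincreasing. Neither result covers general schedules. Negative steps were used for undelayed convex-concave problems in [7], and delayed convex-concave problems were studied in [8].

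**Step-size schedules.** The exponent $\nu$ comes from the silver schedule of Altschuler and Parrilo [9]. Lemma III.4 adapts that schedule and the composition method of [10] to weakly convex functions. Its optimality in convex minimization was established in [11]–[13], following work of Ma and Chen and of Jung, Cho and Yun that is reviewed in [13]. From this line of work we borrow the selection of long steps, the product of overshoot ratios and its extremal analysis, and the gradual turning of the gradient (Lemmas III.6 and III.7). Those lower bounds do not apply to (1), where an arbitrary ascent schedule controls the gradient seen by $x$.

## II. Two-Time-Scale Gradient Descent-Ascent Dynamics

We allow time-varying step sizes in the dynamics of [1],

$$\dot x=-\alpha(t)\nabla_xf(x(t-\tau),y(t-\tau)),\qquad \dot y=\beta(t)\nabla_yf(x(t-\tau),y(t-\tau)),\tag{2}$$

where $\tau>0$. We do the same in its discrete-time variant with integer $\tau\ge0$,

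$$x_{t+1}=x_t-\alpha_t\nabla_xf(x_{t-\tau},y_{t-\tau}),\qquad y_{t+1}=y_t+\beta_t\nabla_yf(x_{t-\tau},y_{t-\tau}).\tag{3}$$

The initial history is constant. Put $\bar\tau=\tau$ for (2) and $\bar\tau=\tau+1$ for (3). With $\Phi(x)=\max_yf(x,y)$, the Lyapunov function of [1] is

$$V=V_1+\tfrac12V_2,\qquad V_1=\Phi-\min\Phi,\qquad V_2=\Phi-f.$$

**Main ideas of technical analysis.** Cancelled steps let the method evaluate gradients at an approximate proximal point without moving its base point. Without delay, the cancellation is inexact, and this error can stop all progress. Against nonnegative schedules, we build a chain of relays in $y$. Each relay holds the gradient in $x$ for a time of nearly $\kappa$ and then switches it. A schedule that is too fast amplifies an overshoot along this chain.

**Assumption II.1.** *Each partial gradient of $f$ changes by at most $L\|x-x'\|+L\|y-y'\|$ between $(x,y)$ and $(x',y')$. The partial optima are attained, a saddle point exists, and*

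$$2\mu[f-\min_xf]\le\|\nabla_xf\|^2,\qquad 2\mu[\max_yf-f]\le\|\nabla_yf\|^2 .$$

**Assumption II.2.** *The schedule is measurable and may depend on $L,\mu,\tau$, but not on $f$ or the initial point. For a fixed constant $b\ge1$ and every interval $I$,*

$$|\alpha|\le\frac b{L\bar\tau},\qquad 0\le\beta\le\frac b{L\bar\tau},\qquad \int_I\alpha\le\frac bL+\int_I\beta .$$

We call such schedules *admissible*, regarding discrete steps as constant on unit intervals. The step sizes of [1] are admissible.

**Definition 1.** *The halving time of a schedule is the infimum of the times $T$ such that $V(T)\le V(0)/2$ for all dimensions, all $f$ satisfying Assumption II.1, and all initial points.*

From now on $L=1$, $\mu=1/\kappa$, and $\kappa$ is sufficiently large. The letters $c,C$ denote positive constants independent of $\kappa$, $\tau$ and the schedule. Other notation is local to each subsection. The following facts are standard [2], [14], [15].

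**Lemma II.1.** *Under Assumption II.1, $\nabla\Phi(x)=\nabla_xf(x,y^\star)$ for every maximizer $y^\star$, and this gradient is $(1+\kappa)$-Lipschitz. The function $\Phi$ is $\mu$-PŁ, and $\Phi+\frac12\|\cdot\|^2$ is convex. The optimality gap of a smooth $\mu$-PŁ function is at least $\mu/2$ times the squared distance to its solution set. Consequently, $\|\nabla_xf-\nabla\Phi\|^2\le2\kappa V_2$ and $\|\nabla_xf\|^2\le C\kappa V$.*

## III. Main results

### A. Acceleration by delays

We first analyze the update that one period of our schedule will perform.

**Lemma III.1.** *Let $p\ge1$ be an integer, $0<A,s\le1/4$, $A^{2p+1}\le1/(512\kappa)$, and $a=sA/(32\kappa)$. From $(x,y)$, define*

$$x^0=x,\qquad x^{j+1}=x-A\nabla_xf(x^j,y),$$
$$x^+=x-a\nabla_xf(x^p,y),\qquad y^+=y+s\nabla_yf(x^p,y).$$

*Under Assumption II.1, $k$ such updates give $V\le C\kappa^2(1-sA/(512\kappa^2))^kV(0)$.*

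*Proof.* Let

$$F(x,y)=\min_u\Big\{f(u,y)+\frac{\|u-x\|^2}{2A}\Big\},\qquad \Phi_A(x)=\min_u\Big\{\Phi(u)+\frac{\|u-x\|^2}{2A}\Big\},$$

with minimizers $X$ and $\hat x$. Then $(G_x,G_y):=\nabla F=\nabla f(X,y)$ and $G_x=(x-X)/A$. Similarly, $D:=\nabla\Phi_A=\nabla\Phi(\hat x)=(x-\hat x)/A$. The function $F$ satisfies the Lipschitz condition of Assumption II.1 with constant $2$, and $\Phi_A$ has curvature at most $1/A$.

Put $U=\Phi_A-\min\Phi$ and $W=\Phi_A-F\ge0$. We have

$$W\le\tfrac\kappa2\|G_y\|^2,\qquad \|G_x-D\|^2\le3W/A,\qquad U\le\kappa\|D\|^2.\tag{4}$$

The first bound follows from $W\le V_2(X,y)$. The second follows by evaluating the $(1/A-1)$-strongly convex objective of $F$ at $\hat x$. The third follows from the PŁ inequality at $\hat x$.

By contraction, $\|x^p-X\|\le A^{p+1}\|G_x\|$. The update therefore uses gradients $g=G_x+e_x$ and $G_y+e_y$ with $\|e_x\|,\|e_y\|\le2A^{p+1}\|g\|$. For $\mathcal V=U+W/2$, smoothness gives

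$$\mathcal V^+-\mathcal V\le-a\langle g+\tfrac32(D-G_x)-e_x,g\rangle+\tfrac{a^2}A\|g\|^2-\tfrac s4\|G_y\|^2+\tfrac s4\|e_y\|^2 .$$

By Young's inequality and (4), the right side is at most

$$-\Big(\frac a2-\frac{a^2}A-2sA^{2p+2}\Big)\|g\|^2-\Big(\frac s{2\kappa}-\frac{27a}{4A}\Big)W\le-\frac a4\|g\|^2-\frac s{4\kappa}W .$$

Since $\|D\|^2\le4\|g\|^2+6W/A$, we obtain $\mathcal V^+\le(1-a/(16\kappa))\mathcal V$.

Finally, $0\le f-F\le A\|\nabla_xf\|^2\le C\kappa V$ and $0\le\Phi-\Phi_A\le C\kappa A\|D\|^2\le C\kappa U$. Thus $V$ and $\mathcal V$ agree within a factor $C\kappa$. □

**Theorem III.2.** *Suppose that Assumption II.1 holds. There are admissible periodic schedules such that $V(t)\le C\kappa^2e^{-\sigma t}V(0)$ at all multiples of the period, where:*

- *for (3) with $\tau\ge1$, the period is $(\tau+1)^2$ and $\sigma\ge c\,\tau^{-4}\kappa^{-2-1/(2\tau+1)}$;*
- *for (2), $\sigma\ge c/(\tau\kappa^2\log^3\kappa)$.*

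*Proof.* Take $s=1/(2p+4)$ and $A=\min\{s,(512\kappa)^{-1/(2p+1)}\}$ in Lemma III.1. All steps not specified below are zero.

For (3), take $p=\tau$ and set

$$\alpha_{(j-1)(\tau+1)}=A,\quad \alpha_{j\tau}=-A\quad(1\le j\le\tau),\qquad (\alpha,\beta)_{\tau(\tau+1)}=(a,s).$$

By induction, both steps of the $j$th pair use the gradient at $(x^{j-1},y)$. Hence the state equals $(x^j,y)$ at times $(j-1)(\tau+1)+1,\dots,j\tau$, and then returns to $(x,y)$. The last nonzero step produces $(x^+,y^+)$. The remaining $\tau$ steps restore a constant history.

For (2), take $p=\lceil\log\kappa\rceil$, $w=\tau/(2p+1)$, and period $(p+2)\tau$. For $1\le j\le p$, set $\alpha=A/w$ on $(j-1)\tau+[(j-1)w,jw]$ and $\alpha=-A/w$ on $j\tau-[(j-1)w,jw]$. The same induction shows that the state is $(x^j,y)$ between these two intervals. Finally, set $(\alpha,\beta)=(a,s)/w$ on $p\tau+[pw,(p+1)w]$.

Both schedules are admissible, and each period performs one update of Lemma III.1. □

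### B. A lower bound without delays

**Theorem III.3.** *Fix $b$ and a period $P$. For all large $\kappa$, every admissible $P$-periodic schedule for (3) with $\tau=0$ has halving time at least $c\kappa^3$, where $c=c(b,P)>0$.*

*Proof.* Constants may depend on $b$ and $P$. Let $a=\sum\alpha_t$, $s=\sum\beta_t$ and $Q=\sum\alpha_t^2$ over one period. Admissibility gives $a\le s$. Put $\epsilon_0=1/(8bP)$.

*Case 1: $|a|\le\epsilon_0Q/4$.* Consider the function $-\epsilon^{-1}\sum\log(1-\epsilon\alpha_t)$, extended by the value $a$ at zero. It is nonnegative at $\epsilon_0$ and nonpositive at $-\epsilon_0$, so it has a zero $\epsilon\in[-\epsilon_0,\epsilon_0]$.

Let $\psi'(x)=1+\epsilon x$ on $I=[-2bP,2bP]$, and continue $\psi'$ with slope $\epsilon_0/8$. The function $\psi$ is PŁ with a constant depending only on $b,P$. Its gap varies by less than a factor $2$ on $I$. For $f=\psi(x)-y^2/2$, the iterates from $(0,0)$ stay in $I\times\{0\}$ and return to the origin after each period. Thus $V$ is never halved.

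In the remaining cases $Q\le C|a|$. Let $K_1$ be a large constant.

*Case 2: $a\le K_1\mu^2$.* Take $f=\mu(x^2-y^2)/2$ and start at $(1,0)$. Each period multiplies $x$ by at least $\exp(-\mu a-\mu^2Q)\ge\exp(-2K_1\mu^3)$. A partial period multiplies it by $1+O(\mu)$. This gives the bound.

*Case 3: $a>K_1\mu^2$.* Choose a small constant $\epsilon_1$, then a large constant $K$, and then $K_1$. Put

$$m=K\mu,\qquad \lambda=sm/a\ge m,\qquad \gamma^2=m\lambda,\qquad \epsilon=\epsilon_1\min\{1,\lambda\}.$$

Here $\gamma^2\le bPK^2/K_1$ is as small as we wish. For $x,y\in\mathbb C=\mathbb R^2$ and a parameter $\varsigma\in[0,2]$, define

$$f(x,y)=\tfrac\epsilon2|x|^2+\gamma\operatorname{Re}(\bar xz)-\tfrac m2|y|^2,\qquad z=y\,e^{i\varsigma\chi(|x|/R)\omega(|y|)} .$$

The smooth cutoff $\chi$ equals $1$ on $[0,1]$ and $0$ beyond $2$. The smooth function $\omega$ has compact support in $(0,\infty)$ and equals $\log$ near $1$. We take $R=C\gamma/\epsilon$ with $C$ large.

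The middle term has $x$-Hessian $O(\gamma/R)$, so $f$ is $\epsilon/2$-strongly convex in $x$. For fixed $x$, the map $y\mapsto z$ preserves norms and is uniformly bi-Lipschitz. Hence $f$ is $cm$-PŁ in $y$. Both constants exceed $\mu$ when $K$ is large. The three Hessian blocks are $O(\epsilon)$, $O(\gamma)$ and $O(m+\gamma^2/\epsilon)$, which are small. Thus Assumption II.1 holds.

Put $u=\gamma x/m$ and $\delta=sm=a\lambda$. Start with $y_0=z_0=1$ and $u_0$ near $i$, where $\chi=1$. Then

$$u_{t+1}=u_t-\alpha_t(\lambda z_t+\epsilon u_t),\qquad y_{t+1}=y_t+\beta_tm\,(\partial z/\partial y)^\top(u_t-z_t).$$

Since $Q\le Ca$, we have $\lambda|\alpha_t|\le C\gamma$ and $\epsilon\lambda Q\le C\epsilon_1\delta$. Summing over one period gives

$$\frac{u_P-u_0}\delta=-1+O(\epsilon_1+\gamma),\qquad \frac{z_P-1}\delta=\begin{pmatrix}1&\varsigma\\ \varsigma&1+\varsigma^2\end{pmatrix}(u_0-1)+O(\gamma+\delta).$$

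We solve $(u_P,z_P)=e^{i\delta w}(u_0,1)$ for $(u_0,w,\varsigma)$. After dividing by $\delta$ and removing the small terms, the equations are

$$u_0=i/w,\qquad \varsigma/w=1,\qquad (1+\varsigma^2)/w-\varsigma=w .$$

They have the nondegenerate solution $(i,1,1)$. By Brouwer degree, a solution persists under the small continuous errors.

Since $f$ is rotation invariant, each period only rotates the resulting trajectory. Along it, $V=\frac m2(1+\epsilon/\lambda)|u|^2+\frac m4|u-z|^2$ is nearly constant and is never halved. □

### C. An upper bound for nonnegative step sizes

Starting from $A_0=1/(12\kappa)$, define

$$M_k=1+3A_k,\qquad h_k=\frac{A_k}{1+\sqrt{1+M_k^2}},\qquad A_{k+1}=A_k+M_k(A_k+M_kh_k).$$

Let $\mathsf S_0=(A_0)$ and $\mathsf S_{k+1}=(\mathsf S_k,h_k,\mathsf S_k)$. Drop the index $k$, use primes for $k+1$, and put $\rho=1+3h$ and $N=\rho M$. Direct substitution gives

$$M'=MN,\qquad A'=(1+N)A+Mh,\qquad hA'=\rho A^2.\tag{5}$$

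In particular $A'\ge2A+A^2/A'$, so $A'\ge(1+\sqrt2)A$.

**Lemma III.4.** *Suppose that $A=A_k\le1/3$. Run $x_{j+1}=x_j-\mathsf S_k(j)g_j$ up to its last point $x_n$, where $\|g_j-\nabla\Phi(x_j)\|\le e$ for $0\le j\le n$. For every $u$,*

$$2A(\Phi(x_n)-\Phi(u))+\|x_n-u\|^2+\tfrac{A^2}M\|g_n\|^2\le M\|x_0-u\|^2+C^{k+1}e^2.\tag{6}$$

*If $u$ minimizes $\Phi$, the right side also bounds every $\|x_j-u\|^2$.*

*Proof.* The function $\Phi+\frac12\|\cdot\|^2$ is convex and $3\kappa$-smooth. Its interpolation inequality and Young's inequality give

$$\Phi(u)\ge\Phi(x_j)+\langle g_j,u-x_j\rangle-\tfrac32\|u-x_j\|^2-e^2 .$$

When $u=x_i$, the term $\frac{A_0}2\|g_i-g_j+3(x_i-x_j)\|^2$ may be added on the right. In particular, a step of size $h$ satisfies

$$\|x_{j+1}-u\|^2\le(1+3h)\|x_j-u\|^2-2h(\Phi(x_j)-\Phi(u))+h^2\|g_j\|^2+2he^2.\tag{7}$$

For $k=0$, use the additional term divided by $M_0$. It gives $\Phi(x_0)-\Phi(x_1)\ge\frac{A_0}2(\|g_0\|^2+\|g_1\|^2/M_0)-e^2$. Together with (7), this proves (6).

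In the induction step all multipliers are bounded, so we omit the error terms. Let the middle step start at $x_m$, and put $\Delta=\Phi(x_m)-\Phi(x_n)$. Chaining (6), (7) and (6) gives

$$2A'(\Phi(x_n)-\Phi(u))+\|x_n-u\|^2+\tfrac{A^2}M\|g_n\|^2+2(A'-A)\Delta+(\rho A^2-Mh^2)\|g_m\|^2\le M'\|x_0-u\|^2 .$$

Next apply (6) to the second half at $u=x_n$ and at $u=x_m$, and apply (7) at $u=x_n$. This yields

$$\tfrac{(1+N)A^2}{M^2}\|g_n\|^2\le2(\rho A-h)\Delta+(1+N)h^2\|g_m\|^2 .$$

Add $A/h$ times this inequality to the previous one. By (5), the terms in $\Delta$ and $g_m$ cancel, and the coefficient of $\|g_n\|^2$ becomes $A'^2/M'$.

If $u$ is a minimizer, (6), (7) and $Mh^2\le\rho A^2$ give $\|x_{m+1}-u\|^2\le N\|x_0-u\|^2$. The last claim follows by induction. □

**Theorem III.5.** *Suppose that Assumption II.1 holds. For both (2) and (3), an admissible schedule with $0\le\alpha\le\beta$ has halving time $O(\bar\tau\kappa^{2+\nu}\log\kappa)$.*

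*Proof.* Apply the steps $(h,1)/\bar\tau$ for time $\bar\tau$, and then wait for time $\bar\tau$. This performs one undelayed descent-ascent step with sizes $(h,1)$.

Take the first $k$ with $A_k\ge1/12$. Then $A_k\le1/3$, and $\mathsf S_k$ has $O(\kappa^\nu)$ entries. One period runs $\mathsf S_k$, with $C_1\kappa\log\kappa$ pure ascent steps before each entry and at the end. Each pure ascent step multiplies $V_2$ by at most $1-\mu$.

Let $\omega$ be the largest value of $V_2$ at the end of an ascent phase. Lemma III.4 applies with $e^2=2\kappa\omega$. Its distance bound and Lemma II.1 give $V_1(x_j)\le\kappa^C(V(0)+\omega)$. Smoothness and the PŁ inequality give a bound of the same form for $V_2$ at the start of each ascent phase. Hence $\omega\le\kappa^{C-C_1}(V(0)+\omega)$.

For large $C_1$, all errors are therefore at most $\kappa^{-2}V(0)$. Apply (6) with $u=x_0$ and $g_n=\nabla\Phi(x_n)$. The PŁ inequality shows that one period multiplies $V$ by at most $1-1/(30\kappa)$. □

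### D. A matching lower bound for nonnegative step sizes

Fix $0<q_0<q<q'<\nu$, an admissible schedule with $\alpha\ge0$, and a horizon $T\le\bar\tau\kappa^{2+q_0}$. Interpolate (3) linearly, and use $\int_0^t(\alpha+\beta)$ as the new time. Both dynamics become

$$\dot x=-\alpha(\nabla_xf)^-,\qquad\dot y=\beta(\nabla_yf)^-,\qquad\alpha+\beta=1,\qquad\int_I\beta\ge\frac{|I|-b}2,\tag{8}$$

with $T\le2b\kappa^{2+q_0}$. The superscript $-$ denotes evaluation at a prescribed time in $[t-d,t]$, where $d=2b$.

We call $\int_I\alpha$ the *mass* of $I$, and put $\eta=1/\log\kappa$ and $n=\eta^{14}\kappa$. Constants may depend on $b$ and the three exponents.

Our first lemma selects the steps at which the trajectory will overshoot.

**Lemma III.6.** *There is $\gamma\in(1/2,1)$ with the following property. Consider a list $\theta_0,h_1,\theta_1,\dots,h_k,\theta_k$ of positive numbers. Deleting the $h_i$ with $i\in E$ splits it into pieces. Let $\Pi_E$ be the product of the sums of these pieces, divided by $\prod_{i\in E}\gamma h_i$. Then*

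$$\min_E\Pi_E\le\Big(\sum_j\theta_j^{q'}\Big)^{1/q'}.$$

*Proof.* We first choose $\gamma$ so that

$$\gamma h(u+v+h)=uv\quad\Longrightarrow\quad(u+v+h)^{q'}\le u^{q'}+v^{q'}.\tag{9}$$

For $\gamma=1$, normalize $u+v+h=1$, so that $v=(1-u)/(1+u)$. The function $u^\nu+v^\nu$ equals $1$ at $u=0,\sqrt2-1,1$. Its derivative has the sign of

$$G(u)=(1-\nu)\log\tfrac{1-u}u+(1+\nu)\log(1+u)-\log2 .$$

The derivative $G'$ has at most two zeros. Also $G(0+)=+\infty$, $G(1-)=-\infty$, and $G(\sqrt2-1)=0<G'(\sqrt2-1)$. The signs of $G$ are therefore $+,-,+,-$, and $u^\nu+v^\nu\ge1$. Thus (9) is strict for $\gamma=1$.

If $v/u$ is very small or very large, (9) holds for all $\gamma\ge1/2$, because $h\le2\min\{u,v\}$. Compactness covers the other ratios when $\gamma$ is close to $1$.

We now induct on $k$ and maximize $\min_E\Pi_E$ over $h\in[0,\infty)^k$. By induction this function tends to zero at infinity, so the maximum exists. If some $h_i=0$, merge its neighbors and use induction.

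Otherwise, call the minimizing sets *tight*. Adding $i$ to $E$ multiplies $\Pi_E$ by $uv/(\gamma h_i(u+v+h_i))$, where $u,v$ are the sums of the two new pieces. This factor increases strictly in $u$ and $v$. Hence

$$\Pi_{E\cup E'}\Pi_{E\cap E'}\le\Pi_E\Pi_{E'},$$

with strict inequality for disjoint nonempty sets. It follows that any two nonempty tight sets have a nonempty tight intersection.

Some nonempty set is tight, since otherwise increasing an $h_i$ would improve the maximum. Let $E_0$ be the smallest one. The empty set is also tight, since otherwise we could decrease an $h_i$ with $i\in E_0$. If $E_0$ contained distinct $i,j$, we could increase $h_i+h_j$ while decreasing $h_ih_j$, which again improves the maximum.

Thus $E_0=\{i\}$. The equality $\Pi_\emptyset=\Pi_{\{i\}}$ is the hypothesis of (9), and the empty selection is optimal on each side of $i$. Induction and (9) finish the proof. □

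We next design one *stage* of the chain. Let $M$ be a large integer and put

$$\gamma_0=\sqrt\gamma,\quad\xi=\frac{1-\gamma_0}4,\quad\varphi=\frac\pi{2M+2},\quad v_k=(\cos\varphi)^{2k}(\cos k\varphi,\sin k\varphi)\quad(0\le k\le M).$$

The coordinates of $v_M$ satisfy $v_M^{(1)}\le\varphi$ and $v_M^{(2)}\ge\gamma_0$.

Consider disjoint time intervals, called *pulses*, each of mass at least $1/2$ in some unit. The first is the *loading* pulse. The last is the *firing* pulse and has mass $h$. Let $s$ be the mass between these two, and let $W$ be the part of $s$ outside pulses.

We will choose pulses $P_0,\dots,P_m$, from the loading to the firing pulse, and *forces* $u_1,\dots,u_m$. The *nominal path* starts at a point $r_0\in\mathbb R^2$ and moves by $\Lambda e_1$ during $P_0$. On leg $j$, from the end of $P_{j-1}$ to the end of $P_j$, it moves by $-u_j$ per unit mass. Its endpoint is $r_{\rm end}$.

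**Lemma III.7.** *There are $B,c_*>0$, depending only on $M$ and $\gamma$, with the following property. One can choose such a path with $m\le M+1$, $u_j\in\{v_0,\dots,v_M\}$ and $u_m=v_M$, and affine functions $\ell_0=0,\ell_1,\dots,\ell_m$ with $\nabla\ell_j=u_j$, so that:*

1. *$c\le\Lambda\le s+B(W+1)+\varphi h$, and the legs move by at most $\Lambda$ in direction $-e_1$;*
2. *between $P_{j-1}$ and $P_j$, the function $\ell_j$ exceeds all the others by $2c_*$;*
3. *$\ell_0$ exceeds all the others by $2c_*$ at every point that is coordinatewise at most $r_0$, or at most $r_{\rm end}+\gamma_0hu_m^{(2)}e_2$.*

*Proof.* The numbers $\langle v_i,v_k\rangle$, $\langle v_k-v_{k+1},v_{k+1}\rangle$, and $\langle v_k-v_l,v_i\rangle$ for $i\le k<l$ are positive. Let $c_0$ be their minimum and $\Gamma=8/c_0$.

Let $r^*$ be the point reached after mass $\xi$ of the firing pulse. The *depth* of an earlier time is the mass remaining until $r^*$. Call a pulse *dominant* if its mass is at least $\Gamma$ times the depth of its end. Put $D_k=(2(\Gamma+1)^2)^k(W+1)$.

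For $k=1,\dots,M$, select the last intermediate pulse that starts at depth at least $D_k$. If there is none, stop. If it is dominant, give the leg ending with it the force $v_0$ and stop. Otherwise give that leg the force $v_{M-k}$ and continue.

The pulse selected in round $k$ ends at depth at most $2D_k$. If it is not dominant, this depth exceeds $D_k/(\Gamma+1)=2(\Gamma+1)D_{k-1}$. For $k\ge2$, the following leg then has at least $\Gamma$ times the mass that remains after it. In all cases, the force is $v_0=e_1$ at depths above $2D_M$.

Normalize $\ell_m(r^*)=0$. For $j<m$, let $\ell_j-\ell_{j+1}$ vanish at the mass midpoint of $P_j$. This difference decreases at rate at least $c_0$ on legs $1,\dots,j$, and never increases at rate above $2$. If $P_j$ is not dominant, it also decreases at rate at least $c_0$ on leg $j+1$.

In both cases, the difference is at least $c_0/4$ on the legs before $P_j$, and at most $-c_0/8$ from the end of $P_j$ to $r^*$. Also $\ell_m\ge c_0\xi$ on the legs before $P_m$. This proves item 2 and shows that $\ell_j(r^*)\le0$.

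Let $X$ be the vector from $r^*$ to the point reached after loading. Then $X^{(1)}\le s+1$ and $X^{(2)}\le2D_M$. Set

$$\Lambda=X^{(1)}+X^{(2)}\cot\varphi+hv_M^{(1)},\qquad r_0=r^*+X-\Lambda e_1 .$$

Item 1 follows. Since $u_j^{(2)}\le u_j^{(1)}\cot\varphi$, we have $\ell_j(r_0)\le-hv_M^{(1)}u_j^{(1)}$. The second point in item 3 is coordinatewise at most $r^*-\xi u_m$. All forces have nonnegative coordinates, so item 3 follows. □

We now construct a dual variable that produces these forces. We also allow the case $m=1$, $u_1=(\frac12,\frac12)$. Decrease $c_*$ so that $c_*\le\xi/4$. Say that $j$ *leads* if $\ell_j\ge\ell_k+c_*$ for all $k\ne j$. For a mass unit $\vartheta\in[1/n,3\eta^{-8}]$, put

$$\varrho=\eta^2\min\{\vartheta,1\},\qquad\varepsilon=\eta^2\varrho,\qquad\delta^2=\frac{\eta^{10}}{n\varepsilon},\qquad S=\frac n{\eta^3\vartheta}.$$

Let $u_0=0$, $p_0=0$ and $p_j=4^je_j\in\mathbb R^m$. Writing $\zeta=\sum\pi_jp_j$, define

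$$\phi_0(r,z)=\max_{\pi\in\mathbb R^m_+}\Big\{\sum\pi_j\ell_j(r)-S\big(\textstyle\sum\pi_j-1\big)_+-\frac\eta2\|\zeta\|^2-\frac1{2\varrho}\|\zeta-z\|^2\Big\}.$$

We surround each $p_j$ by a barrier that slowly erodes. Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, with $\chi'>0$ in between. Given thresholds $w_j^*\ge0$, define

$$\mathcal B(t)=\eta^{1/4}\chi\big(\tfrac t{2\eta}-\tfrac32\big)\chi(1-2t),\qquad a_j(0)=0,\qquad a_j'(w)=\min\{1,\delta+(w-w_j^*)_+\},$$

$$U_j=\chi(a_j(w_j))\,\mathcal B(\|z-p_j\|)-a_j(w_j),\qquad\phi(r,z,w)=\phi_0(r,z)-\tfrac12\sum_{j=0}^m(U_j)_+^2 .$$

We call $\phi$ a *relay*. Barrier $0$ may be omitted.

**Lemma III.8.** *The function $\phi$ is convex in $r$, and its partial optima are attained. The Lipschitz constants of its gradient are $C\varrho$ in the $r$ block, $C$ in the mixed block, and $C/\varrho$ in the $(z,w)$ block. Moreover,*

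$$\phi-\min_r\phi\le CS\|\nabla_r\phi\|^2,\qquad\max_{z,w}\phi-\phi\le C\eta^{-3}\delta^{-2}\|\nabla_{z,w}\phi\|^2 .$$

*Proof.* The function $\phi_0$ is a maximum of affine functions of $r$. Its maximizer $\zeta$ is $C\varrho$-Lipschitz in $r$ and $1$-Lipschitz in $z$. We have $\nabla_r\phi=\sum\pi_ju_j$ and $\nabla_z\phi_0=(\zeta-z)/\varrho$. Each $(U_j)_+^2$ has a $C\eta^{-2}$-Lipschitz gradient, because $U_j\le2$ wherever $U_j$ is not affine. This gives the smoothness claims.

The optimality conditions give

$$\phi_0+\frac{\|z\|^2}{2\varrho}=\frac12\Big(\eta+\frac1\varrho\Big)\|\zeta\|^2+\lambda,$$

where the multiplier $\lambda\in[0,S]$ vanishes unless $\sum\pi_j\ge1$. The right side is zero when $r^{(1)}$ is very negative, and is always at most $CS\|\zeta\|^2$. Since $u_j^{(1)}\ge c$ for $j\ge1$, the first inequality follows.

Finally, $|\partial_{w_j}\phi|\ge\delta(U_j)_+/2$. Hence $\|\nabla_z\phi_0\|\le C(\eta\delta)^{-1}\|\nabla_{z,w}\phi\|$. The function $\phi_0$ is $\eta/2$-strongly concave in $z$, and all barriers vanish for large $w$. This gives the second inequality. □

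Now run $(\dot z,\dot w)=\varepsilon\beta(\nabla_{z,w}\phi)^-$ from a vertex $z=p_j$ and $w=0$, with a continuous input $r$ satisfying $\ell_k(r)\le S/2$ for all $k$. Each $w_j$ is nondecreasing. We may therefore *release* barrier $j$ at time $t$ by choosing $w_j^*=w_j(t)$, without changing the earlier trajectory. Put

$$\mathcal E_j(t)=\tfrac12\|z(t)-p_j\|^2+\int_{t-d}^t(t'-t+d)\|\dot z(t')\|^2dt' .$$

The relay is *locked at $j$* if $\mathcal E_j\le(\eta\varrho)^2$.

**Lemma III.9.** *The force $\nabla_r\phi$ always lies in the convex hull of $u_0,\dots,u_m$. In addition:*

1. *(Lock.) A relay locked at $j$ stays locked, with force exactly $u_j$, while $j$ leads at the current and delayed times.*
2. *(Hold.) Suppose it is locked at $j$ at time $t_0$, and $\ell_k-\ell_j\le C$ for all $k$ on $[t_0-d,t_1]$. Suppose barrier $j$ is present and not released before $t_1$, and $U_j^->0$ for total time at most $C\eta^{-9}n$ before $t_1$. Then $\|z-p_j\|+\|\nabla_r\phi-u_j\|\le C\eta$ on $[t_0,t_1]$.*
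3. *(Switch.) Suppose $\|z-p_{j-1}\|\le1$ and barriers $0,\dots,j-1$ are released, where the index $j=m+1$ stands for $0$. If $j$ keeps leading at the delayed times, the relay locks at $j$ within time $C\eta^{-2}/\varepsilon$, without meeting a barrier of higher index. The same holds from any reachable state if $j$ is the only barrier.*

*Proof.* Write $P=(\zeta-z)/\varrho$, and let $F=\nabla_z\phi-P$ be the barrier force. Then $\|F\|\le C\eta^{-1/2}$.

If $\sum\pi_k>1$, optimality implies $\ell_k+4^kz_k/\varrho\ge S$ for some $k$. This is impossible for bounded $z$, because $S\varrho\to\infty$. While $\sum\pi_k\le1$, the equation $\dot z=\eta^2\beta(\zeta-z+\varrho F)^-$ points inward on a sufficiently large fixed sphere. Thus $z$ stays bounded, $\sum\pi_k\le1$, and $\|\dot z\|\le C\eta^2$.

Put $\pi_0=1-\sum_{k\ge1}\pi_k$ and $D=\|z-p_j\|$. The distance $\|\zeta-p_j\|$ is comparable to $1-\pi_j$. Optimality of $\zeta$ gives

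$$\langle P,\zeta-p_j\rangle\le\sum_k\pi_k(\ell_k-\ell_j)+C\eta\|\zeta-p_j\|\le R\|\zeta-p_j\|,$$

where $R=-c$ if $j$ leads, and $R=C$ in item 2. Since $\zeta=z+\varrho P$,

$$\langle P,z-p_j\rangle\le-\varrho\|P\|^2+R\|\zeta-p_j\|,\qquad\|\zeta-p_j\|\le(D+R\varrho)_+ .\tag{10}$$

Let $J=\int_{t-d}^t\|\dot z\|^2$. Young's inequality gives $\langle\dot z,z-z^-\rangle\le\frac d2\|\dot z\|^2+\frac12J$. Together with (10), this yields

$$\dot{\mathcal E}_j\le\varepsilon\beta\Big[-\tfrac\varrho2\|P\|^2+R\|\zeta-p_j\|+\langle F,z-p_j\rangle+C\varepsilon\|F\|^2\Big]^--\tfrac12J.\tag{11}$$

In item 2, we have $a_j(w_j)\le C\delta^2\varepsilon\eta^{-9}n\le C\eta$. If $\mathcal E_j=2\eta^2$, then $D^-=2\eta+O(\eta^2)$. The barrier then contributes at most $-c\eta^{1/2}$ to the bracket in (11), while the other terms contribute at most $C\eta$. Hence this level is never crossed, and (10) proves item 2.

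Suppose next that $j$ leads, and let $\psi(E)=\min\{\sqrt E,E/\varrho\}$. Since $D\le\varrho\|P\|+\|\zeta-p_j\|$, the first two terms in the bracket are at most $-c\psi(D^2)$. Barrier $j$ acts only when $D\ge\eta$, and contributes at most $C\eta^{1/2}D$. Also $\mathcal E_j\le(D^-)^2+2dJ$, and $\psi$ is $1/\varrho$-Lipschitz. Therefore

$$\dot{\mathcal E}_j\le\varepsilon\beta\Big[-c\psi(\mathcal E_j)+C\eta^{-1}\sum_{k\ne j}(U_k^-)_+\Big].\tag{12}$$

The sum vanishes when $\mathcal E_j\le1$. With (10), this proves item 1.

For a released barrier, $a_k'(w_k^-)\ge a_k'(w_k)/2$, and $U_k^-\le0$ once $w_k^-\ge w_k^*+2$. Its total effect after release is thus bounded by

$$\int\varepsilon\beta(U_k^-)_+\,dt\le2\int_{w_k^*}^{w_k^*+3}\frac{dw}{a_k'(w)}\le C/\eta .\tag{13}$$

By (12), $\mathcal E_j$ can increase only near another barrier. For $1\le j\le m$, this gives $D\le4^j+4^{j-1}+2$ until a higher barrier is met. Meeting one requires $D\ge4^{j+1}-1$, so it never happens.

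Now (8), (12) and (13) give $\mathcal E_j\le1$ within time $C\eta^{-2}/\varepsilon$. Integrating (12) from that level gives the lock after a further time $C/\varepsilon$. □

We can now prove the lower bound.

**Theorem III.10.** *Fix $b\ge1$ and $0<q_0<\nu$, and let $\kappa\ge\kappa_0(b,q_0)$. Consider (2) or (3) with any delay and any admissible schedule with $\alpha\ge0$. For every $T\le\bar\tau\kappa^{2+q_0}$, there are a function $f$ satisfying Assumption II.1, convex in $x$, and an initial point such that*

$$V(T)\ge\tfrac34V(0)>0 .$$

**Remark III.1.** *Together with Theorem III.5, this shows that the optimal halving time over nonnegative admissible schedules is $\bar\tau\kappa^{2+\nu+o(1)}$. For these schedules, a guarantee $V(t)\le\kappa^Ce^{-\sigma t}V(0)$ forces $\sigma\le\kappa^{-2-\nu+o(1)}/\bar\tau$. The hard function and its dimension depend on the schedule and on $T$.*

*Proof.* We work with (8). If the total mass is below $n$, take $f=\mu(x^2-y^2)/2$ and start at $(1,0)$. Since $\mu n=o(1)$, we have $x(T)=1-o(1)$. Otherwise, divide $[0,T]$ into *epochs* of mass $n$ and a remainder of smaller mass.

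*Step 1: pulses and their scale.* Divide each epoch into blocks as follows. From the start of a block, let $t_k$ be the first time at which the accumulated mass is $m_k=(1+\eta)^{k-1}/n$. Take the first $k\ge1$ with

$$t_{k+1}-t_k>\eta^{-7}(1+1/m_k).$$

The block ends at $t_{k+1}$ and has *size* $m_k$. Its *pulse* is $[t_1,t_k]$. Its *pause* is the interval of length $\eta^{-7}(1+1/m_k)$ starting at $t_k$.

Since $\alpha\le1$, sizes are at most $3\eta^{-8}$. Pulses and pauses last at most $C\eta^{-9}n$, and a pause has mass at most $\eta m_k$. Complete blocks cover at least half the mass of the epoch.

Among the numbers $\lambda=2^i/n$, $i\ge0$, choose one maximizing $\lambda^qN$, where $N$ counts the blocks with size in $[\lambda,2\lambda)$. Summing over dyadic classes gives $n\le C\eta^{-8}\lambda^qN$. In particular, $N\ge\kappa^{2/3}$.

The epoch lasts at least $N/(2\lambda)\ge c\eta^8n\lambda^{-1-q}$. Since $T\le2b\kappa^{2+q_0}$ and $q_0<q$, it follows that $n\lambda\to\infty$.

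Let $H$ be a large fixed power of two. Measure masses in this epoch in the unit $\vartheta=\lambda/H\ge2/n$. Call a block *small*, *medium* or *large* if its size is in $(0,1)$, $[1,H)$ or $[H,\infty)$, respectively. We use only the pulses of medium and large blocks, and these have mass at least $1/2$.

At most $N2^{-iq}$ blocks have size in $[2^iH,2^{i+1}H)$. Hence, for a constant $C_0$ independent of $M$ and $H$:

- the number of medium blocks plus the mass of the small blocks is at most $C_0NH^q$;
- the sum of $(\text{size})^{q'}$ over medium blocks is at most $C_0NH^{q'}$;
- the small and medium blocks have total mass at most $C_0NH$;
- the sum of $\log(4\,\text{size}/H)$ over large blocks is at most $C_0N$.

*Step 2: the stages.* A *segment* runs from one large pulse to the next. By Markov's inequality, there is $K$, independent of $M$ and $H$, such that at least $N/2$ segments are *good* in the following sense. Both end blocks have size at most $KH$, and the segment contributes at most $KH^q$ and $KH^{q'}$ to the first two quantities above. Keep the third, sixth, ninth, … good segments.

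Consider a kept segment. Let $h_1,\dots,h_k$ be the masses of its medium pulses and $h_{k+1}\ge H/2$ that of its last pulse. Let $W_0,\dots,W_k$ be the masses between consecutive pulses. Apply Lemma III.6 with

$$\theta_j=(B+1)(W_j+1)+\varphi h_{j+1}.$$

The selected pulses divide the segment into *short stages*, which we design by Lemma III.7. Each $\Lambda$ is at most the sum of the corresponding piece. Define the *gain* of a stage as $\gamma_0u_m^{(2)}h/\Lambda$. The product of the gains over the segment is at least

$$\gamma h_{k+1}\Big(C_0(B+1)KH^q+\varphi^{q'}\big(KH^{q'}+h_{k+1}^{q'}\big)\Big)^{-1/q'},$$

after enlarging $C_0$. Choosing first $M$ and then $H$ makes this larger than any prescribed constant.

Connect consecutive kept segments, also across epochs, by single stages called *bridges*. Add an initial bridge without a loading pulse and a final bridge without a firing pulse. A bridge has $m=1$, $u_1=(\frac12,\frac12)$, $\ell_1(r)=\langle u_1,r\rangle$, and no barrier $0$. It uses the unit of its firing pulse, except that the final bridge uses the unit of its loading pulse. Its $\Lambda$ is ten times its mass, including its end pulses. Thus $\Lambda\le20n/\vartheta\le S/2$.

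By the last two bounds of Step 1, the bridges inside one epoch have total gain at least $e^{-C_1N}$, with $C_1$ independent of $M,H$. A bridge between epochs has gain at least $\kappa^{-C}$. At least $N/7$ segments are kept in each epoch. We can therefore fix $M$ and $H$ so that every epoch contributes a gain of at least $\exp(\kappa^{2/3})$.

*Step 3: the function.* Number the stages $1,\dots,J$, so that the firing pulse of one is the loading pulse of the next. Let $h_i$ and $\bar u_i$ be the firing mass and the last force of stage $i$. Put

$$g_1=1,\qquad g_i\vartheta_i\Lambda_i=\gamma_0\,g_{i-1}\vartheta_{i-1}h_{i-1}\bar u_{i-1}^{(2)}.\tag{14}$$

The variables are $x_0^{(2)}\in\mathbb R$, $x_i\in\mathbb R^2$, and one block $y_i$ for each stage. With offsets $o_i$ chosen below, set

$$r_i=o_i+\frac{\big(\sqrt{1-\gamma}\,x_i^{(1)}-\gamma_0x_{i-1}^{(2)},\;x_i^{(2)}\big)}{g_i\vartheta_i},\qquad f=\sum_ig_i^2\vartheta_i\,\phi_i\Big(r_i,\sqrt{\varepsilon_i/\vartheta_i}\,\frac{y_i}{g_i}\Big).$$

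The linear forms in the numerators have a Gram matrix with spectrum in $[1-\gamma_0,2]$. By Lemma III.8, $f$ is convex in $x$ and has smoothness constant $O(\eta^2)$. Its PŁ constants are at least $c\eta^3/n$ and $c\eta^{13}/n$, and both exceed $\mu$. A point with $y=0$ and all $\ell_j\le0$ is a saddle point of value zero. Thus Assumption II.1 holds for all offsets and thresholds.

Each relay follows the equation of Lemma III.9. With $\mathsf u_i=\nabla_r\phi_i$, and with absent neighbors omitted, the inputs satisfy

$$\dot r_i=-\frac\alpha{\vartheta_i}\Big(\mathsf u_i-\gamma_0\frac{g_{i-1}}{g_i}\mathsf u_{i-1}^{(2)}e_1-\gamma_0\frac{g_{i+1}}{g_i}\mathsf u_{i+1}^{(1)}e_2\Big)^- .\tag{15}$$

*Step 4: the trajectory.* We choose offsets and thresholds in chronological order. Barrier $j$ of a stage is released $d$ time units after its pulse $P_j$ ends.

Stage $1$ starts at $z=p_1$. We place it so that its constant force brings $\ell_1$ to $\xi/2$ when firing begins. All other stages start at $z=0$.

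A short stage is placed so that its input is $r_0$ when loading begins. Before then, its input moves only in direction $+e_1$. Index $0$ therefore leads, and the stage exerts no force. In particular, its placement does not change the past. The same holds for a bridge placed with $\ell_1\in[-\Lambda,-\Lambda/4]$.

We verify the following invariant successively on pulses, pauses and the intervals between them.

> Outside its chosen pulses and their pauses, each stage is locked and exerts its nominal force, which is zero before loading and after firing. During those pulses, its force is nominal up to $C\eta$. Bridges are exempt from the start of loading to the start of firing.

A short stage has bounded mass, its pauses have mass $O(\eta)$, and $g_{i-1}/g_i\le C$. By (14), (15) and the invariant so far, its input is within $C\eta$ of the nominal path, apart from the last term of (15). The same is true of a bridge from the start of firing, provided that $\ell_1=\xi/2$ at that time.

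The last term of (15) acts only after firing begins, and points in direction $+e_2$. Stage $i+1$ exerts a total impulse of at most $\Lambda_{i+1}(1+C\eta)$ in its first coordinate. This follows from Lemma III.7 for a short stage, and from the definition of $\Lambda$ for a bridge. By (14), the resulting displacement of $r_i$ is at most

$$\gamma_0^2h_i\bar u_i^{(2)}(1+C\eta)\le\gamma_0h_i\bar u_i^{(2)} .$$

Lemma III.7 now shows that the required index leads between chosen pulses, and that index $0$ leads forever after firing. For a fired bridge, the latter follows from $\ell_1\le\xi/2-h/4+C\eta$.

Between pulses, the lock property of Lemma III.9 and continuity preserve the invariant. During a pulse, the differences $\ell_k-\ell_j$ are bounded above for the nonexempt stages. Before its release, barrier $j$ is active only during the switch to $j$, during this pulse, and for $O(d)$ further time. The hold property therefore applies. Each pause used lasts at least $c\eta^{-7}\max\{1,1/\vartheta\}$, which is much longer than $C\eta^{-2}/\varepsilon$. The switch property restores the lock before the middle of the pause.

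It remains to place each bridge so that it is locked at $1$, with $\ell_1=\xi/2$, when firing begins. For every placement in $[-\Lambda,-\Lambda/4]$, the preceding analysis applies to its predecessor. Loading raises $\ell_1$ by $\Lambda(\frac12+O(\eta))$, and the bridge's own force lowers it by at most $\Lambda/20$.

At the two extreme placements, the value of $\ell_1$ at the start of firing is therefore negative and greater than $\xi/2$, respectively. The trajectory and the predecessor's release threshold depend continuously on the placement. Hence some placement gives exactly $\xi/2$.

After the loading pause, $\ell_1$ is nonincreasing, so index $1$ leads until firing. Because we kept only every third good segment, this interval contains the pause of a block of size at most $KH$ in the bridge's unit. The switch property gives the lock. This completes the induction.

Place the final bridge at $\ell_1=-\Lambda_J/4$, with any threshold. Then $\ell_1\ge\Lambda_J/6$ at time $T$. Every $\max_{z,w}\phi_i$ is nonnegative, and initially only stage $1$ contributes to $V$. Thus

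$$0<V(0)\le g_1^2\vartheta_1\Lambda_1,\qquad V(T)\ge g_J^2\vartheta_J\Lambda_J/7 .$$

By (14) and Step 2, $g_J/g_1\ge\kappa^{-C}\exp(\kappa^{2/3})$. Hence $V(T)\ge V(0)$. □

## IV. An Illustration

For $\tau=1$, the schedule of Theorem III.2 repeats

$$\alpha=(A,\,-A,\,a,\,0),\qquad\beta=(0,\,0,\,\tfrac16,\,0),\qquad A=\frac1{8\kappa^{1/3}},\qquad a=\frac A{192\kappa}.$$

The second step cancels the first exactly, and the third uses the gradient at the point visited in between.

The table lists the proved exponents of $\kappa$ in the halving time, up to subpolynomial factors, for no delay and for the delays simulated in [1]. These are asymptotic worst-case bounds over admissible schedules, not numerical results.

| Delay $\tau$ | 0 | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|
| Fixed period, signed $\alpha$ | $\ge3$ | $\le7/3$ | $\le11/5$ | $\le19/9$ | $\le27/13$ | $\le35/17$ |
| Any schedule with $\alpha\ge0$ | $2+\nu$ | $2+\nu$ | $2+\nu$ | $2+\nu$ | $2+\nu$ | $2+\nu$ |
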